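# Fixed points of a self-consistent field give the statistical limit and, if tensor PCA is hard, the computational limit of clustering many Gaussian graphs with unknown association

Claude

*Autonomous unpublished manuscript*

**Abstract**

Liu and Ng (2022) cluster the genes of several cancer networks by alternating between the clusters and the degree of association among the networks. We determine what such an alternation, or any other method, can recover in a model with Gaussian gene loadings and Gaussian noise. There are $M$ graphs on $N$ genes, each too weak to be clustered alone. Each graph has one of finitely many types. The list of types is known, but the type of each graph, and hence the association matrix, is not. We define an increasing self-consistent field map on sets of gene modules. Suppose that $M\to\infty$, that $M\log M=o(N)$, and that the signal strength avoids finitely many critical values. Then the greatest fixed point describes exactly which modules can be weakly recovered and which types can be told apart, and a spectral iteration reaches the least fixed point in polynomial time. If $M=N^{\beta+o(1)}$ with $0<\beta<1$, any polynomial-time method that goes beyond the least fixed point solves tensor PCA polynomially below its conjectured threshold. Under the tensor PCA conjecture, this gives computational thresholds with exact constants against all polynomial-time algorithms.

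**Keywords** Gene clusters · Multiple graphs association · Self-consistent field iteration · Computational threshold · Tensor PCA

## 1 Introduction

A gene network built from one disease is often too noisy to reveal its functional modules. Networks of related diseases can help, provided one knows which diseases are related. That relation is usually read from the modules themselves, so the problem is circular.

Liu and Ng (2022) attack the circle by self-consistent field (SCF) iteration. Eigenvectors of a block matrix give a degree of association, which defines the next block matrix. They report better gene clusters than with a uniform association, and they prove convergence of a simplified iteration for very small coupling. The questions behind their proposal remain open. When can clusters and association be learned together? How much is gained over adding the graphs up? Could a different method do better?

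In this paper we answer these questions for many weak Gaussian graphs of finitely many types. Known modules separate some types of graphs, and separating those types makes further modules visible. This defines an increasing map $\Phi$ on sets of modules. For noncritical signal strengths and $1\ll M\log M\ll N$, we prove the following.

* The **greatest** fixed point of $\Phi$ is the statistical limit.
* The **least** fixed point is reached in polynomial time by an SCF iteration started from no information.
* If $M=N^{\beta+o(1)}$ with $0<\beta<1$ and tensor PCA is hard, no polynomial-time method gets past the least fixed point.

The last statement is proved by a reduction. The hardness assumption contains no sharp constant, yet the conclusion does. The constant comes from simulating the pooled graphs, with arbitrarily small loss, right up to their statistical threshold.

Section 2 reviews earlier work. Section 3 gives the model and the algorithm, Section 4 states the theorems and their consequences, and Section 5 concludes. The proofs are in the Appendix.

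## 2 Related work

### 2.1 Clustering for a single graph

A low-rank signal in Gaussian noise becomes visible to spectral methods at a sharp threshold (Baik et al. 2005). For Gaussian signals, a conditioned second moment shows that consistent detection is impossible below it (Perry et al. 2018). Lemma 3 uses that argument. It also uses the classical description of a high-temperature spherical model by a Gaussian measure with resolvent covariance (see Baik and Lee 2016). Our block matrix is a matrix-valued Bethe Hessian (Saade et al. 2014).

### 2.2 Clustering for multiple graphs

Chen et al. (2017) couple all graphs with a common weight. For a fixed number of Gaussian views with *known* association, Reeves (2020) gives information-theoretic limits, and Yang et al. (2026) give a sharp spectral threshold in the rank-one case. Du et al. (2026) treat two views with unknown parameters, and Gong et al. (2026) treat sparse graphs. Lemma 4 is a variant of such spectral results. Its analysis on Fock space is in the spirit of Lehner (1999); see also Bandeira et al. (2024).

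### 2.3 Multiple graphs association

Graphs of unknown types are studied as mixture multilayer networks (Jing et al. 2021; Fan et al. 2022; Lyu et al. 2023). Those works give consistency results and error rates for strong enough signals.

The closest lower bound is due to Lei et al. (2023). For common communities and unknown layer signs, they locate a computational threshold up to logarithmic factors under the low-degree conjecture, and they suggest finding a reduction. Reductions for tensor problems are developed by Brennan and Bresler (2020) and Bresler and Harbuzova (2026). Nagda and Wein (2026) note that existing reductions for the spiked Wigner model stop short of its sharp threshold.

Recovery in stages is known from staircase functions (Abbe et al. 2022) and matrix-tensor models (Tabanelli et al. 2025). To our knowledge, the fixed-point classification and the sharp reduction below are new.

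## 3 The proposed model

### 3.1 Graphs and their degree of association

Fix $c>0$, positive weights $w_1,\dots,w_T$ with sum one, and distinct positive semidefinite $r\times r$ matrices $Q_1,\dots,Q_T$. The loading matrix $U\in\mathbb R^{N\times r}$ has independent $N(0,1)$ entries. The types $t_1,\dots,t_M$ are drawn independently from $w$. We observe

$$A_m=\sigma\,UQ_{t_m}U^{\mathrm T}+W_m,\qquad \sigma=\sqrt{c/(MN)},\qquad m=1,\dots,M. \tag{1}$$

The $W_m$ are independent GOE matrices, with variance 1 off the diagonal and 2 on it. Estimators know $(c,w_t,Q_t)$ and may be randomized. Throughout,

$$M\to\infty,\qquad M\log M=o(N).$$

The clustering information of graph $m$ is $X_m=UQ_{t_m}^{1/2}$. Its signal-to-noise ratio is of order $c/M$, which tends to zero. The degree of association is

$$B_{mm'}=\mathrm{Tr}(Q_{t_m}Q_{t_{m'}})=N^{-2}\|X_m^{\mathrm T}X_{m'}\|_F^2+o_P(1).$$

### 3.2 Block matrix

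For a finite family $b=(b_j)$ of positive semidefinite matrices of equal size, and symmetric $N\times N$ matrices $Y_j$, put

$$\Omega(b;Y)=\Big(I+\sum_j b_j^2\Big)\otimes I_N-\frac1{\sqrt N}\sum_j b_j\otimes Y_j,\qquad \rho(b)=\Big\|\sum_j b_j\otimes b_j\Big\|. \tag{2}$$

A family of independent GOE matrices is an isotropic Gaussian vector for the Frobenius inner product. This gives the following rule.

**Processing rule.** From a signal plus GOE noise, and a known linear map $\mathcal L$ with $\|\mathcal L\|\le1$, one can produce $\mathcal L(\text{signal})$ plus GOE noise. It suffices to apply $\mathcal L$ and add independent Gaussian noise of the missing covariance.

In particular, we can split (1) into a *main copy* of strength $c_0<c$, with $c_0$ as close to $c$ as we like, and any fixed number of *fresh copies* of some strength $c'>0$. The copies have independent noise. Gaussian sampling and eigendecomposition count as polynomial-time operations.

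### 3.3 The self-consistent field iteration

Fix an orthogonal decomposition $\mathbb R^r=V_1\oplus\dots\oplus V_L$ into minimal nonzero subspaces invariant under all $Q_t$. We call these subspaces *modules*. A superscript $(i)$ denotes restriction to $V_i$. For $J\subseteq[L]$, let $V_J=\bigoplus_{i\in J}V_i$.

Write $t\sim_Jt'$ if $Q_t$ and $Q_{t'}$ agree on $V_J$. For a class $C$ of this relation, let $w_C=\sum_{t\in C}w_t$ and $\bar Q_C=\sum_{t\in C}w_tQ_t/w_C$. Define

$$\rho_i(J)=c\,\Big\|\sum_{C}w_C\,\bar Q_C^{(i)}\otimes\bar Q_C^{(i)}\Big\|,\qquad \Phi(J)=\{i:\rho_i(J)>1\}. \tag{3}$$

We assume that $\rho_i(J)\ne1$ for all $i$ and $J$, which excludes finitely many values of $c$. By Lemma 1, $\Phi$ is increasing, and its least and greatest fixed points are

$$J_-=\Phi^{L}(\emptyset),\qquad J_+=\Phi([L]).$$

Choose $c_0$ so close to $c$ that replacing $c$ by $c_0$ leaves $\Phi$ unchanged. The algorithm maintains a subspace $E\subseteq\mathbb R^N$, with orthonormal basis matrix $Z$, and a partition of the graphs into groups.

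---

**Algorithm 1** Multiple graphs clustering by SCF iteration

**Step 1.** Split the data. Set $J=\emptyset$ and $E=\{0\}$, and put all graphs in one group.

**while** $\Phi(J)\neq J$:

**Step 2 (clusters from groups).** Do the following for every map from the groups onto the classes of $\sim_J$ and every $i\in\Phi(J)$.

* Let $Y_C$ be the sum of the main copies of the graphs mapped to $C$, divided by the square root of their number.
* Put $a_C=\sqrt{c_0w_C}\,\bar Q_C$ and $b_C=a_C^{(i)}$. Fix $\alpha\in(\rho(b)^{-1},\rho(b)^{-1/2})$ such that $1/\alpha$ is not an eigenvalue of $\sum_C b_C\otimes a_C$.
* Add to $E$ the length-$N$ blocks of the eigenvectors for the $r^2$ smallest eigenvalues of $\Omega(\alpha b;Y)$.

**Step 3 (association from clusters).** Do the following $r$ times, each time with three fresh copies $A',A'',A'''$.

* Form the $M\times M$ matrix $F_{mm'}=\mathrm{Tr}\big((A'_mZ)(A''_{m'}Z)^{\mathrm T}\big)$.
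* For each of its $T$ leading right singular vectors $f$, add to $E$ the columns of $\sum_mf_mA'''_mZ$.

**Step 4 (new groups).** With a fresh copy $A'$, put $H_m=\sqrt{M/(c'N)}\,Z^{\mathrm T}A'_mZ$. Link $m$ and $m'$ if $\|H_m-H_{m'}\|\le(M\log M/N)^{1/4}$. The new groups are the connected components; stop if there are more than $T$. Set $J\leftarrow\Phi(J)$.

---

There are at most $L$ passes, the dimension of $E$ stays bounded, and the running time is polynomial.

## 4 Theoretical results

### 4.1 The two fixed points

We write "whp" for "with probability tending to one", and $P_E$ for the orthogonal projection onto $E$.

An estimator **resolves** $J$ if it outputs a subspace $E$ of bounded dimension and a partition of the graphs with these properties.

* **(R1)** For each fixed $v\in\mathbb R^r$ not orthogonal to $V_J$, there is $\delta>0$ such that $\|P_EUv\|\ge\delta\sqrt N$ whp.
* **(R2)** Whp, graphs of the same type share a group, and graphs whose types are inequivalent under $\sim_J$ do not.

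An estimator that outputs unit vectors $z\in\mathbb R^N$ and $f\in\mathbb R^M$ is **confined to** $J$ if it has these properties.

* **(C1)** $z^{\mathrm T}Uv=o_P(\sqrt N)$ for every $v\perp V_J$.
* **(C2)** $\sum_mf_m\psi(t_m)=o_P(\sqrt M)$ whenever $\psi=\mathbf 1_t/w_t-\mathbf 1_{t'}/w_{t'}$ with $t\sim_Jt'$.

The two notions are complementary. Resolving $J$ means weakly recovering every module in $J$ and exactly separating all inequivalent types. Confinement means doing no better than chance on every other module and every other pair of types.

**Theorem 1** (statistical limit). *Under the assumptions of Section 3:*

*(a) every estimator is confined to $J_+$;*

*(b) an estimator with running time $T^MN^{O(1)}$ resolves $J_+$.*

In tensor PCA of order $k$, one tests $\theta y^{\otimes k}+\mathcal G$ against $\mathcal G$. Here $y\in\{\pm1\}^n$ is unknown and $\mathcal G$ has independent $N(0,1)$ entries. The standard conjecture places the polynomial-time threshold at $\theta=n^{-k/4+o(1)}$ (Montanari and Richard 2014; Hopkins et al. 2017; Kunisky et al. 2022). We need only a weaker form.

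**Hypothesis.** For every fixed $k\ge3$ and $\theta=n^{-k/4-1}$, no randomized polynomial-time test has both error probabilities tending to zero, uniformly in $y$, along an infinite sequence of $n$.

**Theorem 2** (computational limit). *Under the assumptions of Section 3:*

*(a) Algorithm 1 resolves $J_-$;*

*(b) if $M=N^{\beta+o(1)}$ with $0<\beta<1$, and some polynomial-time estimator is not confined to $J_-$, then the Hypothesis is false.*

**Proposition 3** (association). *If the set resolved in Theorem 1(b) or Theorem 2(a) is $[L]$, then polynomial additional work gives $\hat B$ with $\max_{m,m'}|\hat B_{mm'}-B_{mm'}|=o_P(1)$. If two distinct types are equivalent under $\sim_{J_-}$, then no polynomial-time estimator achieves this, provided that $M$ is as in Theorem 2(b) and the Hypothesis holds.*

We add two remarks. First, Theorem 1(b) is a polynomial-time result when $M=O(\log N)$, so the gap is an effect of having many graphs. Second, Theorem 2(a) also holds for any deterministic $U$ with $U^{\mathrm T}U/N\to I$. This includes hard partitions, where the rows of $U$ take finitely many values.

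### 4.2 Comparison with uniform association

In this subsection, hardness statements assume $M=N^{\beta+o(1)}$ with $0<\beta<1$ and the Hypothesis.

Put $\Sigma=\sum_tw_tQ_t$. Since $\max_i\rho_i(\emptyset)=c\|\Sigma\|^2$, the set $J_-$ is nonempty exactly when $c\|\Sigma\|^2>1$. This is the spectral threshold of $\sum_mA_m$. Thus **learning the association cannot lower the signal strength at which efficient clustering begins**. It can greatly enlarge what is recovered beyond that point.

**One cluster vector per graph.** Let $Q_t=\phi_t\phi_t^{\mathrm T}$ for unit vectors $\phi_t$ spanning $\mathbb R^r$. Suppose that the graph joining non-orthogonal $\phi_t$ is connected. An invariant subspace either contains $\phi_t$ or is orthogonal to it, so $L=1$. Put $\Gamma_{mm'}=\phi_{t_m}^{\mathrm T}\phi_{t_{m'}}$ and $\lambda=c/M$. The entries $|\Gamma_{mm'}|$ are the population version of Liu and Ng's association. The thresholds in (3) are, in the limit,

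$$\text{statistical:}\quad \lambda\,\|\Gamma\odot\Gamma\|=1,\qquad\qquad \text{polynomial time:}\quad \lambda\,\|\Gamma\|^2/M=1.$$

The first is the known-association formula of Yang et al. (2026). Just above the second, all $r$ directions are weakly recovered and the whole association matrix is consistently estimated. For four equally frequent types with mutual cosine $0.2$, the thresholds are $c=25/7$ and $c=25/4$.

**A shared module unlocks private ones.** Take $w_t=1/T$ and $Q_t=x_te_0e_0^{\mathrm T}+e_te_t^{\mathrm T}$, with $x_t>0$ and $c(\sum_t x_t/T)^2>1$. If the $x_t$ are distinct, the private modules are efficiently recovered once $c>T$, which is their statistical threshold. If the $x_t$ are all equal, efficient recovery needs $c>T^2$.

**Long iterations.** Take $w_t=1/T$ and $Q_t=x_te_te_t^{\mathrm T}$ with $cx_t^2/T=T-t+\tfrac32$. For $i\notin J$,

$$\rho_i(J)=\frac{T-i+\frac32}{T-|J|}.$$

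The summed graph shows only module 1, while Algorithm 1 gains one module per pass and finds all $T$. Now lower a single value $cx_j^2/T$, with $j<T$, by one. Modules $j,\dots,T$ all become computationally inaccessible, although they remain statistically recoverable.

## 5 Concluding remarks

In model (1), alternating between clusters and association recovers every module and separates every pair of types that any efficient method can, provided there are polynomially many graphs and tensor PCA is hard. The lower bounds apply to every estimator in the stated classes, including Liu and Ng's iteration run for polynomially many steps. The positive results concern Algorithm 1, and we make no claim about convergence of their iteration.

The lower bounds use Gaussian loadings and Gaussian noise. Discrete loadings, unweighted sparse graphs, critical signal strengths and the computational limit for $\log N\ll M\le N^{o(1)}$ remain open.

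## Appendix: Analysis of the fixed points

We write $\mathbb P\lhd\mathbb Q$ (contiguity) if events of vanishing $\mathbb Q$-probability have vanishing $\mathbb P$-probability. This relation is transitive and is preserved when the same randomized map is applied to both laws. For a family $a=(a_j)$ of positive semidefinite $r\times r$ matrices, put $\mathcal S(X)=\sum_ja_jXa_j$. This operator is positive semidefinite for the Frobenius inner product and has norm $\rho(a)$.

### A.1 The block matrix below threshold

**Lemma 1** *We have $\rho(a)=\lim_k\|\mathcal S^k(I)\|^{1/k}$. For a block diagonal family, $\rho$ is the maximum over the blocks. The map $\Phi$ is increasing, with least fixed point $J_-$ and greatest fixed point $J_+$.*

*Proof* Clearly $\|\mathcal S^k(I)\|\le\sqrt r\rho^k$. Cauchy–Schwarz gives $\|\mathcal S^k(X)\|\le\|\mathcal S^k(I)\|\,\|X\|$, and an eigenmatrix $X$ gives $\rho^k\le\|\mathcal S^k(I)\|$. The first two claims follow.

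For $X\succeq0$ and a random symmetric $Q$, we have $(\mathbb EQ)X(\mathbb EQ)\preceq\mathbb E[QXQ]$. So refining the classes increases $\mathcal S(X)$, hence $\mathcal S^k(I)$, hence $\rho_i$. Thus $\Phi$ is increasing, and $\Phi^L(\emptyset)$ is its least fixed point.

If $i\in J$, then $\rho_i(J)=\rho_i([L])$. So $J_+\subseteq\Phi(J_+)\subseteq\Phi([L])=J_+$, and every fixed point lies in $\Phi([L])$. □

We use standard facts on GOE matrices. Let $P_N=a_0\otimes I+N^{-1/2}\sum_j a_j\otimes W_j$ have fixed real symmetric coefficients. Let $P_\infty$ be the same expression in free semicircular variables with trace $\tau$.

* Normalized traces of polynomials in the $W_j/\sqrt N$ converge in probability to their free values.
* Whp the spectrum of $P_N$ lies in any fixed neighbourhood of the spectrum of $P_\infty$.
* For $\varphi\in C_c^\infty(\mathbb R)$, we have $\mathbb E\,\mathrm{Tr}\,\varphi(P_N)=N(\mathrm{Tr}\otimes\tau)\varphi(P_\infty)+O(1)$.

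See Schultz (2005), or Chen et al. (2024, Theorems 1.1 and 6.2). As in Liu and Ng (2022), $\mathrm{Tr}_2$ takes the trace of each $N\times N$ block.

**Lemma 2** *Let $\rho(a)<1$ and $\Omega=\Omega(a;W)$ with independent GOE matrices $W_j$. There is $\gamma\in(0,1]$ such that $\Omega\succeq\gamma I$ whp. Moreover,*

$$N^{-1}\mathrm{Tr}_2(\Omega^{-1})=I+o_P(1),\qquad \log\det\Omega=\tfrac N2\mathrm{Tr}\,\mathcal S(I)+O_P(1).$$

*Proof* Realize the semicircular variables as $l_j+l_j^*$, where the $l_j$ are creation operators on the full Fock space with vacuum $\xi$. Then $l_i^*l_j=\delta_{ij}$. Put $\Lambda=\sum_ja_j\otimes l_j$. We have $(\Lambda^*)^k\Lambda^k=\mathcal S^k(I)\otimes1$, so $\Lambda$ has spectral radius $\rho(a)^{1/2}<1$. For $0\le x\le1$, the free limit of $\Omega(xa;W)$ is

$$\Omega_x=(I+x^2\mathcal S(I))\otimes1-x(\Lambda+\Lambda^*)=(1-x\Lambda)^*(1-x\Lambda).$$

This operator is positive and invertible, which gives $\gamma$.

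Since $\Lambda^*(e\otimes\xi)=0$ for $e\in\mathbb R^r$,

$$\Omega_x^{-1}(e\otimes\xi)=\sum_{k\ge0}x^k\Lambda^k(e\otimes\xi),$$

and the $k$th term lies in level $k$ of the Fock space. The level-zero term gives $(\mathrm{id}\otimes\tau)\Omega_1^{-1}=I$. Uniform polynomial approximation of the inverse then gives the claim on $\mathrm{Tr}_2$.

Next, $\dot\Omega_x(e\otimes\xi)=2x\,\mathcal S(I)e\otimes\xi-\Lambda(e\otimes\xi)$. Pairing this with the series above and summing over a basis gives

$$\frac{d}{dx}(\mathrm{Tr}\otimes\tau)\log\Omega_x=(\mathrm{Tr}\otimes\tau)(\dot\Omega_x\Omega_x^{-1})=x\,\mathrm{Tr}\,\mathcal S(I).$$

So $(\mathrm{Tr}\otimes\tau)\log\Omega_1=\frac12\mathrm{Tr}\,\mathcal S(I)$. Take $\varphi\in C_c^\infty$ equal to $\log$ near the spectrum of $\Omega_1$. The mean of $\mathrm{Tr}\,\varphi(\Omega)$ is given by the third fact above. Its variance is $O(1)$ by the Gaussian Poincaré inequality, since its squared gradient is $O(\|\varphi'(\Omega)\|_F^2/N)=O(1)$. □

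The next lemma is the key to both lower bounds. It produces subcritical observations of a hidden vector without knowing that vector. Write $u=\mathrm{vec}\,U$.

**Lemma 3** *Let $\rho(a)<1$. Put $R(Y)=\Omega(a;Y)^{-1/2}$ if $\Omega(a;Y)\succeq\gamma I$, and $R(Y)=I$ otherwise. Consider two laws of $(Y,u)$.*

* *Under $\mathbb P$, $u$ is standard Gaussian and $Y_j=N^{-1/2}Ua_jU^{\mathrm T}+W_j$.*
* *Under $\mathbb Q$, the $Y_j$ are independent GOE matrices and $u=R(Y)g$, where $g$ is standard Gaussian and independent of $Y$.*

*Then $\mathbb P\lhd\mathbb Q$.*

*Proof* We first compare the marginals of $Y$. Choose $\eta>0$ with $(1+\eta)\rho(a)<1$. Condition $\mathbb P$ on $\|U\|^2\le(1+\eta)N$, which holds whp. The second moment of the resulting likelihood ratio of $Y$ is $\mathbb E\exp(\langle\Theta,\mathcal S\Theta\rangle/2N)$, where $\Theta=U^{\mathrm T}U'$ for two independent conditioned copies. Drop the conditioning on $U'$, at the cost of a factor $1+o(1)$. Given $U$, the matrix $\Theta$ is then centred Gaussian with covariance at most $(1+\eta)N$. The second moment is therefore at most $(1+o(1))(1-(1+\eta)\rho(a))^{-r^2/2}$. Hence $\mathbb P_Y\lhd\mathbb Q_Y$.

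Now put $G=U^{\mathrm T}U-NI$ and $\Omega=\Omega(a;Y)$. With respect to $\mathbb Q_Y$ times Lebesgue measure, $\mathbb P$ has density

$$(2\pi)^{-Nr/2}\exp\Big(-\tfrac12\|u\|^2+\tfrac1{2\sqrt N}\sum_j u^{\mathrm T}(a_j\otimes Y_j)u-\tfrac1{4N}\langle U^{\mathrm T}U,\mathcal S(U^{\mathrm T}U)\rangle\Big).$$

The exponent equals

$$-\tfrac12u^{\mathrm T}\Omega u+\tfrac N4\mathrm{Tr}\,\mathcal S(I)-\tfrac1{4N}\langle G,\mathcal SG\rangle,$$

and the last term is at most zero. So on the event $\Omega\succeq\gamma I$,

$$\frac{d\mathbb P}{d\mathbb Q}\le\exp\Big(\tfrac N4\mathrm{Tr}\,\mathcal S(I)-\tfrac12\log\det\Omega\Big).$$

By Lemma 2, under $\mathbb Q_Y$ this event holds whp and the bound is $O_P(1)$. Both statements pass to $\mathbb P_Y$. Thus for each $\epsilon>0$ there is a constant $K$ such that $\mathbb P(\mathcal E)\le K\mathbb Q(\mathcal E)+\epsilon$ for all events $\mathcal E$ and all large $N$. □

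### A.2 Proof of Theorem 2(a)

For a subspace $E$ with orthonormal basis $Z$, put $D=U^{\mathrm T}Z/\sqrt N$. Then $\|P_EUv\|=\sqrt N\|D^{\mathrm T}v\|$, and $\|D\|\le2$ whp.

**Lemma 4** *Let $Y_j=N^{-1/2}U(a_j+o_P(1))U^{\mathrm T}+W_j$. Let $b_j$ be positive semidefinite $r'\times r'$ matrices with $\rho(b)>1$, and choose $\alpha$ as in Step 2. Suppose that $E$ contains the blocks of the eigenvectors for the $r^2$ smallest eigenvalues of $\Omega(\alpha b;Y)$. For every fixed isometry $\iota:\mathbb R^{r'}\to\mathbb R^r$ with $a_j\iota=\iota b_j$ for all $j$, there is $\delta>0$ such that $\|D^{\mathrm T}\iota\|\ge\delta$ whp.*

*Proof* Put $\mathcal U=I_{r'}\otimes U/\sqrt N$, $\mathcal K=\alpha\sum_j b_j\otimes a_j$ and $\Omega_0=\Omega(\alpha b;W)$. Then

$$\Omega:=\Omega(\alpha b;Y)=\Omega_0-\mathcal U(\mathcal K+o_P(1))\mathcal U^{\mathrm T}.$$

Since $\rho(\alpha b)<1$, Lemma 2 gives $\Omega_0\succeq\gamma I$ whp. Together with concentration of Gaussian quadratic forms, it also gives $\mathcal U^{\mathrm T}\Omega_0^{-1}\mathcal U=I+o_P(1)$.

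The same holds for deterministic $U$ with $U^{\mathrm T}U/N\to I$. Indeed, invariance of the GOE lets us rotate $U$ at random, after which it is a Gaussian matrix times $I+o_P(1)$. The rest of A.2 uses only $U^{\mathrm T}U/N\to I$.

So $\Omega_0^{-1/2}\mathcal U$ is asymptotically an isometry. Let $n_1\le r^2$ be the number of eigenvalues of $\mathcal K$ above 1. By Sylvester's law of inertia, $\Omega$ has exactly $n_1$ negative eigenvalues whp.

The projection $\Pi=I_{r'}\otimes\iota\iota^{\mathrm T}$ commutes with $\mathcal K$, and $\mathcal K\Pi$ has the eigenvalue $\alpha\rho(b)>1$. Since 1 is not an eigenvalue of $\mathcal K$, for small $\epsilon>0$ the matrix $\mathcal K(I-\Pi)$ has fewer than $n_1$ eigenvalues above $1-2\epsilon$. Hence whp

$$(1-\epsilon)\Omega_0-\mathcal U\mathcal K(I-\Pi)\mathcal U^{\mathrm T}$$

has fewer than $n_1$ negative eigenvalues. Its quadratic form is therefore nonnegative at some unit vector $x$ in the negative eigenspace of $\Omega$. Subtracting the two forms gives

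$$\epsilon\gamma\le\|\mathcal K\|\,\|\Pi\,\mathcal U^{\mathrm T}x\|^2+o_P(1).$$

The blocks of $x$ lie in $E$, so $\|\Pi\,\mathcal U^{\mathrm T}x\|\le\|D^{\mathrm T}\iota\|$. □

**Lemma 5** *Let one repetition of Step 3 turn $D$ into $D_+$. There is $\delta>0$ such that, for every type $t$ and every fixed $v$,*

$$\|D_+^{\mathrm T}v\|\ge\delta\|D^{\mathrm T}Q_tv\|-o_P(1).$$

*Proof* Consider the three maps $f\mapsto\sum_mf_mA_mZ$ on $\mathbb R^M$, one for each fresh copy. They have the form $S+\Xi_i$, $i=1,2,3$, where

$$Sf=\sqrt{c'/M}\;U\Big(\sum_mf_mQ_{t_m}\Big)D.$$

The map $S$ has rank at most $T$. Given $Z$, the $\Xi_i$ are independent and have independent centred Gaussian columns with covariance at most $2I$. All four maps have norm $O(\sqrt N)$ whp.

If a matrix $X$ has at most $M$ columns and is independent of $\Xi_i$, then $\|X^{\mathrm T}\Xi_i\|=O_P(\|X\|\sqrt M)$. Therefore, in operator norm,

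$$F=(S+\Xi_1)^{\mathrm T}(S+\Xi_2)=S^{\mathrm T}S+o_P(N).$$

Let $\Pi$ project onto the $T$ leading right singular vectors of $F$. Then $\|F(I-\Pi)\|=o_P(N)$, and so $\|S(I-\Pi)\|=o_P(\sqrt N)$.

Let $\chi_t\in\{0,1\}^M$ indicate the graphs of type $t$, and put $X=(S+\Xi_3)\Pi\chi_t/\sqrt M$. Its columns lie in the new subspace, and $\|X\|=O(\sqrt N)$ whp. So $\|X^{\mathrm T}Uv\|\le O(N)\|D_+^{\mathrm T}v\|$ whp. On the other hand, $\Xi_3$ is independent of $\Pi$ and $U$, so

$$X^{\mathrm T}Uv=\sqrt{c'}\,w_tN\,D^{\mathrm T}Q_tv+o_P(N).$$

Comparing the two expressions proves the lemma. □

**Lemma 6** *If $E$ has bounded dimension and satisfies (R1) for $J$, then Step 4 gives groups satisfying (R2) for $J$.*

*Proof* A Gaussian union bound gives

$$\max_m\|H_m-D^{\mathrm T}Q_{t_m}D\|=O_P\big(\sqrt{M\log M/N}\big). \tag{4}$$

So whp graphs of the same type are linked. It remains to bound $\|D^{\mathrm T}\Delta D\|$ from below when $\Delta=Q_t-Q_{t'}$ is nonzero on $V_J$.

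Since $\|D\|\le2$ whp, a finite cover makes (R1) uniform on each compact set disjoint from $V_J^\perp$. Choose a unit vector $v_0\in V_J$ with $\Delta v_0\ne0$. By (R1) for $\Delta v_0\in V_J$, whp there is a unit vector $x$ with $v_0^{\mathrm T}\Delta Dx\ge\delta$. The vector $v=\Delta Dx$ is bounded, and its projection on $V_J$ has norm at least $\delta$. The uniform form of (R1) gives $\|D^{\mathrm T}\Delta Dx\|\ge\delta'$ whp. So whp no link joins inequivalent types. □

We prove by induction that each pass ends with (R1) and (R2) for the updated $J$. Both hold at the start, with $J=\emptyset$.

By (R2), whp one of the maps tried in Step 2 sends every graph to its true class. The resulting $Y_C$ are fixed functions of the types and the main copy, and they have the form required in Lemma 4.

Fix $v$ not orthogonal to $V_i$, where $i\in\Phi(J)$. Let $V(v)$ be the span of the vectors obtained by applying at most $r$ of the matrices $Q_t$ to $v$. This subspace is invariant. The orthogonal projection $X:V_i\to V(v)$ is nonzero and satisfies $Q_tX=XQ_t^{(i)}$. The eigenspaces of $X^{\mathrm T}X$ are invariant, so minimality of $V_i$ makes $X^{\mathrm T}X$ a positive scalar. A multiple $\iota$ of $X$ is thus an isometry as in Lemma 4.

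After Step 2 we therefore have $\|D^{\mathrm T}\iota\|\ge\delta$ whp. The columns of $\iota$ lie in $V(v)$. So whp some product $Q$ of at most $r$ of the matrices $Q_t$ satisfies $\|D^{\mathrm T}Qv\|\ge\delta'$. Apply Lemma 5 once for each factor, and note that $E$ only grows. After Step 3 this gives $\|D^{\mathrm T}v\|\ge\delta''$ whp, which is (R1) for $\Phi(J)$. Lemma 6 gives (R2). The loop ends at $J_-$. □

### A.3 Proofs of Theorem 1 and Proposition 3

For a set $J$, split $U=(U_0,U_1)$ and $Q_t=Q_t^0\oplus Q_t^1$ according to $V_J\oplus V_J^\perp$. The matrix $Q_t^0$ depends only on the class of $t$. Put $r_1=\dim V_J^\perp$. If $r_1=0$, confinement is vacuous, so assume $r_1\ge1$ in the lower bounds.

*Proof of Theorem 1(a)* Take $J=J_+$ and $a_t=\sqrt{(1+\eta)cw_t}\,Q_t^1$. By Lemma 1, $\rho(a)<1$ for small $\eta>0$. Let $(Y,U_1)$ follow either law in Lemma 3, and draw $U_0$ and the types independently. Whp the map

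$$(Y_t)_t\mapsto\Big(Y_{t_m}\big/\sqrt{(1+\eta)w_{t_m}M}\Big)_m \tag{5}$$

is a contraction. Apply the processing rule to it, and add $\sigma U_0Q^0_{t_m}U_0^{\mathrm T}$ to graph $m$.

Up to $o(1)$ in total variation, this gives model (1) under $\mathbb P$, and $A_m=\sigma U_0Q_{t_m}^0U_0^{\mathrm T}+W_m$ under $\mathbb Q$. Under $\mathbb Q$, we have $\mathrm{vec}\,U_1=R(Y)g$ with $R(Y)$ bounded and $g$ independent of $(Y,A)$. So $z^{\mathrm T}U_1=O_P(1)$. Also, the data depend on the types only through their classes, and $\psi$ has mean zero on each class. So $\sum_m f_m\psi(t_m)=O_P(1)$. Contiguity transfers (C1) and (C2) to the model. □

For a fresh copy $A'$, write

$$\bar A=\frac{1}{\sqrt{c'MN}}\sum_mA'_m=\frac{U(\Sigma+o_P(1))U^{\mathrm T}}{N}+\frac{W}{\sqrt{c'N}}. \tag{6}$$

The matrix $\Sigma$ is positive definite on $V_{J_+}$. Indeed, its kernel in a module $V_i$ is the common kernel of the $Q_t^{(i)}$. That kernel is invariant, and it is a proper subspace when $i\in J_+$.

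*Proof of Theorem 1(b)* Let $r_0=\dim V_{J_+}$. The case $r_0=0$ is trivial. For each surjection $\pi:[M]\to[T]$, start from $E=\{0\}$ and run Steps 2 and 3 with $J=[L]$, sending graph $m$ to class $\pi(m)$. This gives $Z_\pi$. By A.2, the true labelling yields (R1) for $J_+$.

Use one more fresh copy to choose the $\pi$ that maximizes the $r_0$th largest eigenvalue of $Z_\pi^{\mathrm T}\bar AZ_\pi$. By (6) and a union bound over $T^M$ choices, these matrices equal $D_\pi^{\mathrm T}\Sigma D_\pi+o_P(1)$ uniformly, because $M=o(N)$. The true labelling has a score bounded away from zero whp, and hence so does the chosen one.

By part (a), the chosen $D$ satisfies $P_{V_{J_+}^\perp}D=o_P(1)$. The $r_0$th singular value of $P_{V_{J_+}}D$ is therefore bounded away from zero whp. This is (R1), and Lemma 6 gives (R2). □

*Proof of Proposition 3* If $[L]$ is resolved, then $\Sigma$ is invertible, and whp the $r$th singular value of $D$ is bounded away from zero. Take two fresh matrices $\bar A,\bar A'$ as in (6). Then

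$$K_1=Z^{\mathrm T}\bar AZ=D^{\mathrm T}\Sigma D+o_P(1),\qquad K_2=Z^{\mathrm T}\bar A\bar A'Z=D^{\mathrm T}\Sigma^2D+o_P(1).$$

Let $K_1^\dagger$ be the pseudoinverse of the best rank-$r$ approximation of $K_1$, and put $K=K_1^\dagger K_2K_1^\dagger$. Then $K$ is bounded whp and $DKD^{\mathrm T}=I+o_P(1)$. By (4), the estimate $\hat B_{mm'}=\mathrm{Tr}(H_mKH_{m'}K)$ is uniformly consistent.

Conversely, $B_{mm}+B_{m'm'}-2B_{mm'}=\|Q_{t_m}-Q_{t_{m'}}\|_F^2$. So a uniformly consistent $\hat B$ gives the partition into types. If two distinct types are equivalent, the normalized indicator of a randomly chosen part violates (C2). Theorem 2(b), proved next, then applies. □

### A.4 Proof of Theorem 2(b)

Take $J=J_-$, and put $d=Nr_1$. Suppose that a polynomial-time estimator is not confined to $J$. Then there is $\delta>0$ such that, along a subsequence, one of the following fixed events has probability at least $\delta$:

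$$\text{(i)}\ \ |z^{\mathrm T}U_1e_j|\ge\delta\sqrt N,\qquad\qquad\text{(ii)}\ \ \Big|\sum_mf_m\psi(t_m)\Big|\ge\delta\sqrt M. \tag{7}$$

We turn a tensor PCA instance into graphs whose types and loadings are both determined by the secret $y$. We then use (7) to detect $y$.

**Parameters.** Put $a_C=\sqrt{(1+\eta)cw_C}\,\bar Q_C^1$ for the classes of $\sim_J$. Since $J$ is a fixed point, Lemma 1 gives $\rho(a)<1$ for small $\eta>0$. Let $R,\gamma$ be given by Lemma 3 for this family. Let $R',\gamma'$ be given by Lemma 3 for the single scalar coefficient $1/2$ in dimension $d$.

Let $q\ge16$ be a large constant power of two, chosen after these constants and $\delta$. Let $p$ be the least prime at least $M^{1/h}$, where

$$h=q/2,\qquad n=qp,\qquad \ell=\lceil h/\beta\rceil-1,\qquad k=h+2\ell.$$

For large $N$,

$$M\asymp n^h,\qquad n^\ell\le N\le n^{\ell+1+o(1)},\qquad \ell\ge h\ge8. \tag{8}$$

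Split the given tensor into $\lceil\log n\rceil+1$ copies with independent noise. Under the alternative, each copy is

$$\theta\,y^{\otimes h}\otimes\omega\otimes\omega+\mathcal G,\qquad \omega=y^{\otimes\ell},\qquad\theta=n^{-k/4-1-o(1)}.$$

Reserve one copy for the final test. We describe the construction from one of the others, for an arbitrary fixed sequence of secrets $y$.

**Types from the secret.** We use the polynomial design of Nisan and Wigderson (1994). Let $\mathbb V$ be the $\mathbb F_2$-vector space with $q$ elements. Index the coordinates of $y$ by $\mathbb V\times\mathbb F_p$, and write $y_{\xi,j}=(-1)^{\zeta_{\xi,j}}$. Choose distinct points $x_\xi\in\mathbb F_p$, and distinct polynomials $P_1,\dots,P_M$ over $\mathbb F_p$ of degree less than $h$. Define

$$\tau_m=\sum_{\xi\in\mathbb V}\zeta_{\xi,P_m(x_\xi)}\,\xi,\qquad \varepsilon_{m,\chi}=(-1)^{\chi\cdot\tau_m}=\prod_{\xi:\ \chi\cdot\xi=1}y_{\xi,P_m(x_\xi)}\quad(\chi\in\mathbb V).$$

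For $\chi\ne0$, the product has exactly $h$ factors. Its index set determines $\chi$ and $h$ values of $P_m$, and hence $m$. So the $\varepsilon_{m,\chi}$ with $\chi\neq0$ occupy distinct, known coordinates of $y^{\otimes h}$.

Draw independent classes $C_m$ with probabilities $w_C$. For each $m$, draw a table $\mu_m:\mathbb V\to C_m$ with independent entries from $w$ conditioned on $C_m$. Set $t_m=\mu_m(\tau_m)$. For every $y$, the $t_m$ are independent with law $w$. The reduction knows the classes and the tables, but not the types.

For a scalar or matrix function $\varphi$ of the type, Fourier expansion on $\mathbb V$ gives

$$\varphi(t_m)=\hat\varphi_{m,0}+\sum_{\chi\ne0}\hat\varphi_{m,\chi}\,\varepsilon_{m,\chi},\qquad \sum_\chi\|\hat\varphi_{m,\chi}\|_F^2\le\max\|\varphi\|_F^2, \tag{9}$$

with known coefficients. If $\varphi$ has mean zero on every class, then $\hat\varphi_{m,0}$ is an average of $q$ independent centred terms, given $C_m$. By the law of large numbers, whp

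$$\frac1M\sum_m\|\hat\varphi_{m,0}\|_F^2\le\frac2q\max\|\varphi\|_F^2. \tag{10}$$

We apply this to $\psi$ and to $\Delta(t)=Q_t^1-\bar Q^1_{C(t)}$, where $C(t)$ is the class of $t$.

**Loadings from the secret.** Take the tensor slices at the coordinates $(m,\chi)$, $\chi\ne0$, and symmetrize them. This gives the matrices $\sqrt2\,\theta\,\varepsilon_{m,\chi}\,\omega\omega^{\mathrm T}$ plus independent GOE noise.

Draw a uniformly random isometry $O:\mathbb R^{n^\ell}\to\mathbb R^d$ and an independent $\nu>0$ with $\nu^2\sim\chi^2_d$. Then $g'=\nu O\omega/\|\omega\|$ is standard Gaussian. Whp $\nu^2\le2d$, and then $X\mapsto\nu^2OXO^{\mathrm T}/(2d)$ is a contraction. By the processing rule, the slices become

$$\kappa\,\varepsilon_{m,\chi}\,g'g'^{\mathrm T}+\text{GOE},\qquad\kappa=\frac{\theta n^\ell}{\sqrt2\,d}.$$

We now use Lemma 3 twice.

1. Draw a $d\times d$ GOE matrix $Y'$, and define $g=R'(Y')g'$. Process the slices by the contraction $X\mapsto\gamma'R'XR'$. They become $\gamma'\kappa\,\varepsilon_{m,\chi}\,gg^{\mathrm T}$ plus GOE noise independent of $(Y',g)$. By Lemma 3, the following law is contiguous to the actual one: $g$ is standard Gaussian, $Y'=gg^{\mathrm T}/(2\sqrt d)+\text{GOE}$, and the slices are as stated.

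2. Draw independent $N\times N$ GOE matrices $Y_C$, and define $u=\mathrm{vec}\,U_1=R(Y)g$. Process $Y'$ and the slices by the contraction $X\mapsto\gamma RXR$. Under the law from item 1, the pair $(Y,u)$ has the law $\mathbb Q$ of Lemma 3. The processed matrices are multiples of $uu^{\mathrm T}$ plus GOE noise independent of $(Y,u)$. So we may again replace $\mathbb Q$ by $\mathbb P$.

By transitivity, the following *ideal law* is contiguous to the actual one. The vector $u$ is standard Gaussian, independent of the classes and tables, and we hold

$$N^{-1/2}U_1a_CU_1^{\mathrm T},\qquad \kappa_0\,uu^{\mathrm T},\qquad \kappa_1\,\varepsilon_{m,\chi}\,uu^{\mathrm T}\quad(\chi\ne0), \tag{11}$$

each with independent GOE noise. Here $\kappa_0=\gamma/(2\sqrt d)$ and $\kappa_1=\gamma\gamma'\kappa$.

**Assembling the graphs.** By (9),

$$\sigma U_1Q^1_{t_m}U_1^{\mathrm T}=\sigma U_1\bar Q^1_{C_m}U_1^{\mathrm T}+\sigma U_1\hat\Delta_{m,0}U_1^{\mathrm T}+\sigma\sum_{\chi\ne0}\varepsilon_{m,\chi}U_1\hat\Delta_{m,\chi}U_1^{\mathrm T}.$$

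Taken over all $m$, the three terms are the images of the three signals in (11) under known linear maps $\mathcal L_1,\mathcal L_2,\mathcal L_3$. The first is (5) with classes in place of types. The other two use the map $X\mapsto\sum_{i,j}\hat\Delta_{ij}X_{ij}$ on the $N\times N$ blocks $X_{ij}$ of $X$. This map sends $uu^{\mathrm T}$ to $U_1\hat\Delta U_1^{\mathrm T}$ and has norm at most $\|\hat\Delta\|_F$. By (8)–(10), whp,

$$\|\mathcal L_1\|^2\le\frac{1+\eta/2}{1+\eta},$$

$$\|\mathcal L_2\|^2\le\frac{\sigma^2}{\kappa_0^2}\sum_m\|\hat\Delta_{m,0}\|_F^2\le\frac{8cr_1\max\|\Delta\|_F^2}{\gamma^2q},$$

$$\|\mathcal L_3\|^2=O\Big(\frac{\sigma^2}{\kappa_1^2}\Big)=O\Big(\frac{N}{\theta^2n^{2\ell}M}\Big)\le n^{3-h/2+o(1)}=o(1).$$

For large $q$, the sum of these bounds is below one, so the combined map is a contraction. Apply the processing rule. Finally, draw $U_0$ and add $\sigma U_0Q^0_{t_m}U_0^{\mathrm T}$, which needs only $C_m$. If any required norm bound fails, abandon this copy.

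Under the ideal law, the result is model (1), up to $o(1)$ in total variation. By contiguity, the event in (7) has actual probability at least some $\delta_1>0$ for all large $N$ in the subsequence. The argument applies to every sequence of secrets, so $\delta_1$ can be taken uniform in $y$.

**Detecting the secret.** In case (i), recall that $u=\nu RR'O\omega/\|\omega\|$. The known vector $O^{\mathrm T}R'R(e_j\otimes z)$ has bounded norm, and $\nu^2\le2Nr_1$. Normalizing it gives a unit vector $x$ with $|\langle x,\omega\rangle|\ge\delta_2\|\omega\|$, for a constant $\delta_2>0$.

In case (ii), take $q$ so large that (10) gives $|\sum_mf_m\hat\psi_{m,0}|\le\delta\sqrt M/2$ whp. Place the numbers $f_m\hat\psi_{m,\chi}$, $\chi\ne0$, at their coordinates in $\mathbb R^{n^h}$. By (9), this vector has bounded norm, and its inner product with $y^{\otimes h}$ has absolute value at least $\delta\sqrt M/2$. Since $M\asymp n^h$, normalizing gives a unit vector $x$ with $|\langle x,y^{\otimes h}\rangle|\ge\delta_2\|y^{\otimes h}\|$.

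Repeat the construction on the $\lceil\log n\rceil$ copies. Whp at least one of them gives such an $x$.

For each candidate $x$, contract the reserved copy. In case (i), contract with $x\otimes x$ in the last two factors, which leaves a vector of length $n^h$. In case (ii), contract with $x$ in the first factor, which leaves an $n^\ell\times n^\ell$ matrix. The noise has independent standard Gaussian entries. Since $h\le\ell$, its norm exceeds $3n^{\ell/2}$ with probability at most $e^{-n/2}$. For a successful $x$, the signal has norm at least a constant times

$$\theta n^{k/2}=n^{\ell/2+h/4-1-o(1)}\ge n^{\ell/2+1-o(1)}.$$

Declare that the signal is present if some contraction has norm above $3n^{\ell/2}$. This happens whp under the alternative. Under the null, each candidate causes a false alarm with probability at most $e^{-n/2}$. Given only $n$, the test can therefore try all the polynomially many pairs $M\le N\le n^{\ell+2}$ for which the construction is defined. It runs in polynomial time, and both error probabilities tend to zero along an infinite sequence of $n$. This contradicts the Hypothesis. □
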